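\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vS}{\vartheta^{\rm S}}
\newcommand{\vN}{\vartheta^{\rm N}}

\title{Risk Aversion, Time Consistency and the Long-Run Value\\ of Convex Integrated MSP-MDP Problems}
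\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stationary version of the model of Yang, Chen and Xu that integrates multistage stochastic programming (MSP) with Markov decision processes (MDP). We ask for which law-invariant risk measures the optimal cost per stage has a limit as the horizon grows or the discount factor tends to one. The problems considered are convex, have bounded costs and relatively complete recourse, and keep their states in a polytope. No contraction, Slater or recurrence condition is imposed.

For the time-consistent (nested) criterion with i.i.d.\ finite-valued noise, we prove that the expectation is the only convex risk measure for which the limit always exists. The failure occurs already for linear problems. Given $\eps>0$ and any other coherent risk measure with the Lebesgue property, such as mean-AVaR with an arbitrarily small weight on AVaR, we construct a stochastic linear program with five state variables, three scenarios per stage and costs in $[0,1]$ whose optimal cost per stage has lower limit at most $\eps$ and upper limit at least $1-\eps$.

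If a coherent risk measure is instead applied once, to the average cost, the limit always exists if and only if the risk measure has the Lebesgue property. In that case one policy is nearly optimal for all long horizons. Here the exogenous process may be any stationary process whose forecasts from the observed history merge with those from the infinite past. This condition cannot be replaced by $1$-dependence, even for a risk-neutral linear problem.
\end{abstract}

\textbf{Key words.} Multistage stochastic optimization, Markov decision process, nested risk measure, time consistency, long-run average cost, exogenous uncertainty.

\section{Introduction}

Many planning problems have no natural last stage. In multistage stochastic programming (MSP) and in Markov decision processes (MDP) they are modeled with a long horizon or with a discount factor close to one. Risk aversion is usually added by composing one-step risk measures, because the resulting nested criterion is time consistent and admits dynamic programming \cite{Rus}. Nested mixtures of the mean and the average value-at-risk (AVaR) are standard in stochastic dual dynamic programming \cite{Sha,PdM}, which has also been developed for infinite horizons \cite{SD}. This practice presumes that the optimal cost per stage hardly depends on the horizon once the horizon is long.

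Yang, Chen and Xu \cite{YCX} propose an integrated MSP-MDP model with a history-dependent exogenous process, stagewise independent endogenous noise, and convex monotone transitions. Following Heitsch et al.\ \cite{HRS} and Pflug and Pichler \cite{PP}, they bound the effect of perturbing either source of uncertainty. Their constants may grow geometrically with the horizon when the transitions are not contractive, and they name infinite horizons and risk aversion as two directions for further work. A stability theory for the long-run cost needs an answer to a prior question. Without contraction, for which attitudes to risk does the long-run cost exist?

For risk-neutral problems, Blackwell \cite{Bla} settles the case of finitely many states and actions. Rosenberg et al.\ \cite{RSV} allow partial observation. Renault \cite{Ren}, Renault and Venel \cite{RV}, and Venel and Ziliotto \cite{VZ} treat compact state spaces with nonexpansive transitions. Convex programs need not be nonexpansive, since a small stock may grow.

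For nested criteria, Shen et al.\ \cite{SSO} work under Lyapunov and minorization conditions. With finitely many states and actions no such condition is needed. A nested coherent criterion then defines a rectangular robust MDP, whose normalized values converge by results of Grand-Cl\'ement et al.\ \cite{GPV} and Wang and Atia \cite{WA}. On the other side, Vigeral \cite{Vig} and Ziliotto \cite{Zil} construct zero-sum games without a limit value. Their players have actions designed for the purpose. The opponent implicit in a given risk measure can only reweight the noise, possibly by very little, so these games do not decide the question for convex programs with mild risk aversion.

In this paper we answer the question for convex problems with bounded costs and relatively complete recourse on a polytope. All risk measures are law invariant and convex. The contributions are as follows.

\begin{itemize}
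\item \textbf{Nested criteria.} For i.i.d.\ finite-valued noise, the long-run value exists for every problem if and only if both sources of uncertainty are evaluated by the expectation (Theorem \ref{thm:main}(ii)). A single system with three state variables, driven by a fair coin, rules out every other risk measure. Only its initial state and the unit of cost have to be adjusted (Theorem \ref{thm:three}).

\item \textbf{Linear problems.} For each coherent risk measure with the Lebesgue property other than the expectation, we construct a stochastic linear program whose nested value oscillates over almost the whole range of its stage costs (Theorem \ref{thm:LP}). It has five state variables and three scenarios, and only its right-hand sides are random. When an initial decision in $[0,1]$ is added, the optimal choice keeps moving between the two ends of the interval (Corollary \ref{cor:dec}).

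\item \textbf{Static criteria.} A coherent risk measure of the average cost has a long-run value for every problem if and only if it has the Lebesgue property (Theorem \ref{thm:main}(i)). Existence holds for all stationary exogenous processes with merging forecasts, and one policy is nearly optimal for all long horizons (Theorem \ref{thm:static}). The condition on forecasts cannot be replaced by $1$-dependence (Theorem \ref{thm:memory}).
\end{itemize}

Thus, among the criteria studied here, any two of risk aversion, time consistency and a guaranteed long-run value can be had together, but not all three.

The paper proceeds as follows. Section 2 sets up the model and states the classification. Sections 3 and 4 treat static and nested criteria. Section 5 examines the dependence on the laws of the two uncertainties, and Section 6 concludes.

We write $\|\cdot\|$ for the infinity norm, $a^+=\max\{a,0\}$ and $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. The total variation distance is the supremum over events of the difference of their probabilities.

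\section{A stationary integrated MSP-MDP model}

\subsection{Setup}

The exogenous uncertainty is a stationary process $(\xi_t)_{t\in\mathbb Z}$. The endogenous uncertainty is an i.i.d.\ sequence $(\zeta_t)_{t\in\mathbb Z}$ independent of $\xi$. Both take values in Borel subsets of Euclidean spaces. We work on their canonical space $(\Omega,\PP)$ with the shift $(\Theta\omega)_t=\omega_{t+1}$.

Decisions start at stage $1$ from a given state $s_1\in\cS$. Earlier noise is not observed. At stage $t$ the decision maker sees $\xi_t$, chooses $x_t\in\cX$, and then sees $\zeta_t$. The constraint, the cost and the transition are
\begin{equation}\label{eq:model}
g(s_t,x_t,\xi_t)\le0,\qquad c_t=C(s_t,x_t,\xi_t,\zeta_t),\qquad s_{t+1}=S^M(s_t,x_t,\xi_t,\zeta_t).
\end{equation}
Several constraints are combined by taking their maximum. A \emph{policy} $\bx=(x_t)_{t\ge1}$ is a sequence of feasible decisions adapted to $\cF_t=\sigma(\xi_1,\dots,\xi_t,\zeta_1,\dots,\zeta_{t-1})$.

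\begin{assumption}[Bounded states and recourse]\label{A1}
$\cS$ is a polytope and $\cX$ is a compact convex set, both finite dimensional. The functions $C,g,S^M$ are Borel, and continuous in $(s,x)\in\cS\times\cX$, and $C$ is bounded. For every $(s,\xi)$ some $x\in\cX$ satisfies $g(s,x,\xi)\le0$, and $S^M(s,x,\xi,\zeta)\in\cS$ for every such $x$ and every $\zeta$.
\end{assumption}

\begin{assumption}[Convexity and monotonicity]\label{A2}
There is a closed convex cone $K$, defining the order $s\preceq s'\iff s'-s\in K$, such that $C$, $g$ and $S^M$ are convex in $(s,x)$ and nondecreasing in $s$. For $S^M$, values are compared by $\preceq$.
\end{assumption}

The cone $K=\{0\}$ gives convex programs with affine transitions and no monotonicity requirement. The nonnegative orthant gives the conditions of \cite{YCX}. Constraints involving $x_{t-1}$, as in \cite{YCX}, are covered by taking $\cX$ to be a box, appending $x_{t-1}$ to the state, and using the cone $K\times\{0\}$. We call the feasible decision of least Euclidean norm the \emph{default decision}. It is a Borel function of $(s,\xi)$.

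Let $\beta_t$ be the total variation distance between the law of $\xi$ and the law obtained when $\xi_{\le0}$ is replaced by a fresh sample from its conditional distribution given $\xi_{[t]}$. Equivalently, $\beta_t$ is the expected distance between the forecasts of $\xi_{>t}$ based on $\xi_{[t]}$ and on $\xi_{\le t}$.

\begin{assumption}[Merging forecasts]\label{A3}
$\beta_t\to0$ as $t\to\infty$.
\end{assumption}

This is merging in the sense of Blackwell and Dubins \cite{BD}. The next proposition, proved in Appendix A, lists common cases.

\begin{proposition}[Processes with merging forecasts]\label{prop:merge}
Assumption \ref{A3} holds if (a) $\xi$ is Markov of some finite order; or (b) $\xi_{\le0}$ and $\xi_{\ge1}$ are conditionally independent given a countably-valued random variable, as in hidden regime models; or (c) $\xi$ is countably valued and absolutely regular ($\beta$-mixing).
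\end{proposition}

\subsection{Static and nested criteria}

A \emph{risk measure} is a real functional $\rho$ on the bounded random variables of a standard atomless probability space that is law invariant, nondecreasing and convex, with $\rho(0)=0$ and $\rho(Y+c)=\rho(Y)+c$ for constants $c$. By law invariance it applies to any bounded random variable. It is \emph{coherent} if it is positively homogeneous. It has the \emph{Lebesgue property} if $\rho(Y_n)\to\rho(Y)$ whenever a uniformly bounded sequence $Y_n$ converges to $Y$ in probability. The mean-AVaR measures
\begin{equation}\label{eq:avar}
\rho(Y)=(1-\lambda)\E[Y]+\lambda\min_{c}\big\{c+\alpha^{-1}\E[(Y-c)^+]\big\},\qquad 0<\lambda\le1,\quad 0<\alpha<1,
\end{equation}
are coherent, have the Lebesgue property and differ from $\E$.

A \emph{weight sequence} is a nonincreasing sequence $w=(w_t)_{t\ge1}$ of nonnegative numbers with sum one. The horizon $T$ corresponds to $w^T_t=T^{-1}\one\{t\le T\}$, and the discount factor $\gamma$ to $w^\gamma_t=(1-\gamma)\gamma^{t-1}$. Put
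\[
A^w(\bx)=\sum_{t\ge1}w_tc_t,\qquad \bar A(\bx)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tc_t .
\]
The \emph{static value} is $\vS(w)=\inf_{\bx}\rho(A^w(\bx))$.

We call a problem \emph{finite-scenario} if it satisfies Assumptions \ref{A1} and \ref{A2} and both noises are i.i.d.\ and finite valued. Assumption \ref{A3} then holds trivially. Given risk measures $\rho^{\rm ex}$ and $\rho^{\rm en}$ for the two sources, define
\begin{equation}\label{eq:bellman}
(\mathcal B_\gamma V)(s)=\rho^{\rm ex}_{\xi}\Big(\inf_{x\in\cX:\,g(s,x,\xi)\le0}\rho^{\rm en}_{\zeta}\big(C(s,x,\xi,\zeta)+\gamma V(S^M(s,x,\xi,\zeta))\big)\Big).
\end{equation}
The subscripts indicate the random variable being evaluated. The \emph{nested values} are
\[
\vN(w^T)=T^{-1}(\mathcal B_1^T0)(s_1),\qquad \vN(w^\gamma)=(1-\gamma)V_\gamma(s_1),
\]
where $\mathcal B_1^T$ is the $T$-fold iterate and $V_\gamma$ is the unique bounded fixed point of $\mathcal B_\gamma$.

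\begin{theorem}[Risk measures with a long-run value]\label{thm:main}
\mbox{}
\begin{itemize}
\item[(i)] Let $\rho$ be a coherent risk measure. Then $\vS(w^T)$ converges as $T\to\infty$ for every problem satisfying Assumptions \ref{A1}--\ref{A3} if and only if $\rho$ has the Lebesgue property.
\item[(ii)] Let $\rho^{\rm ex}$ and $\rho^{\rm en}$ be risk measures. Then $\vN(w^T)$ converges as $T\to\infty$ for every finite-scenario problem if and only if $\rho^{\rm ex}=\rho^{\rm en}=\E$.
\end{itemize}
Both statements also hold for $w^\gamma$ as $\gamma\uparrow1$.
\end{theorem}

The initial state is part of the problem. The theorem is proved at the end of Section 4.1.

\section{Long-run value under a static risk measure}

\begin{theorem}[Existence of the long-run value]\label{thm:static}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $\rho$ be a risk measure with the Lebesgue property. Put $\vartheta_\infty=\inf_{\bx}\rho(\bar A(\bx))$. For every $\eps>0$ there are a policy $\bx$ and $\delta>0$ such that
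\[
\vartheta_\infty-\eps\le\vS(w)\le\rho(A^w(\bx))\le\vartheta_\infty+\eps
\]
for every weight sequence $w$ with $w_1\le\delta$. In particular, $\vS(w^T)$ and $\vS(w^\gamma)$ converge to $\vartheta_\infty$.
\end{theorem}

The main task is to turn policies that are good for some long horizons into one that is good forever. We prepare for this with two lemmas.

\begin{lemma}[Averaging of trajectories]\label{lem:avg}
Fix a noise path, and let $\nu$ be a probability measure on sequences $(s_j,x_j)_{j\ge0}$ in $\cS\times\cX$ that satisfy \eqref{eq:model} along this path. Then the decisions $\bar x_j=\int x_j\,d\nu$ are feasible from the initial state $\int s_0\,d\nu$, and their stage costs are at most $\int c_j\,d\nu$.
\end{lemma}

\begin{proof}
Let $\bar s_j=\int s_j\,d\nu$, and let $\hat s_j$ be the states generated by the decisions $\bar x_j$. Suppose that $\hat s_j\in\cS$ and $\hat s_j\preceq\bar s_j$, which is true for $j=0$. Omitting the noise, monotonicity and Jensen's inequality give
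$g(\hat s_j,\bar x_j)\le g(\bar s_j,\bar x_j)\le\int g(s_j,x_j)\,d\nu\le0$.
Hence $\bar x_j$ is feasible and $\hat s_{j+1}\in\cS$. The same two inequalities for $C$ bound the cost, and for $S^M$ they give $\hat s_{j+1}\preceq\bar s_{j+1}$.
\end{proof}

The second lemma is the property of polytopes behind the semicontinuity theorem of Gale, Klee and Rockafellar \cite{GKR}.

\begin{lemma}[Nearby points of a polytope]\label{lem:poly}
There is a Borel function $d:\cS\to(0,1]$ such that $s'+(s-s')/\eps\in\cS$ whenever $s,s'\in\cS$, $\eps>0$ and $\|s-s'\|\le\eps\,d(s')$.
\end{lemma}

\begin{proof}
Describe $\cS$ by finitely many inequalities $a_i^\top s\le b_i$ with $\|a_i\|_1\le1$. Let $d(s')$ be the minimum of $1$ and the positive slacks at $s'$. An inequality that is active at $s'$ holds at $s'+(s-s')/\eps$ because $a_i^\top(s-s')\le0$. The others hold because the displacement has norm at most $d(s')$.
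\end{proof}

\begin{proposition}[From long horizons to an infinite horizon]\label{prop:key}
Let Assumptions \ref{A1}--\ref{A3} hold. Let $\bx^n$ be policies and let $w^n$ be weight sequences with $w^n_1\to0$. If $Z\ge0$ is bounded and $\cF_N$-measurable for some $N$, then
\[
\inf_{\bx}\E[Z\bar A(\bx)]\le\liminf_{n\to\infty}\E[ZA^{w^n}(\bx^n)].
\]
\end{proposition}

\begin{proof}
After rescaling and passing to a subsequence, we may assume that $Z$ and $C$ take values in $[0,1]$ and that the right-hand side is a limit $L$. Fix $\eps\in(0,1)$ and enlarge $N$ so that $\beta_t\le\eps$ for $t\ge N$. Let $\tilde w^n$ be $w^n$ conditioned on $\{t\ge N\}$. Since $w_1^n\to0$ and $w^n$ is nonincreasing,
\begin{equation}\label{eq:tv}
\sum_t|\tilde w^n_t-w^n_t|\to0,\qquad \sum_{t\in\mathbb Z}|\tilde w^n_{t+1}-\tilde w^n_t|=2\tilde w^n_N\to0 .
\end{equation}
Let $\cH_t=\sigma(\xi_j,\ j\le t;\ \zeta_j,\ j<t)$. Unlike $\cF_t$, it contains the noise before stage $1$.

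\underline{Step 1}. We construct a stationary limit. Let $Y=[0,1]\times(\cS\times\cX)^{\{0,1,\dots\}}$, a compact metrizable space with points $e=(z,(s_j,x_j)_{j\ge0})$. Let $\sigma:Y\to Y$ shift the sequence and keep $z$. With $s^n_t$ the states under $\bx^n$, put
\[
e^n_t=\big(Z,(s^n_{t+j},x^n_{t+j})_{j\ge0}\big),\qquad m^n=\sum_t\tilde w^n_t\,\mathrm{Law}\big(\Theta^t\omega,e^n_t(\omega)\big).
\]
Each $m^n$ has first marginal $\PP$. Call a function on $\Omega\times Y$ a \emph{test function} if it is bounded, measurable and continuous in $e$. By Theorem \ref{thm:young} there is a measure $m(d\omega,de)=\PP(d\omega)m_\omega(de)$ such that, along a subsequence, $\int f\,dm^n\to\int f\,dm$ for all test functions $f$. It has four properties.

(a) $m$ is invariant under $\Theta\times\sigma$. Indeed, $f\circ(\Theta\times\sigma)$ is a test function whenever $f$ is, and by \eqref{eq:tv} the difference of their integrals under $m^n$ tends to zero.

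(b) $m$-almost surely, $(s_j,x_j)_{j\ge0}$ satisfies \eqref{eq:model} along $\omega$. Indeed, the test function
\[
\min\big\{1,\ g(s_j,x_j,\xi_j)^++\|s_{j+1}-S^M(s_j,x_j,\xi_j,\zeta_j)\|\big\}
\]
has integral zero under every $m^n$.

(c) If $\varphi$ is a bounded Borel function of $z$ and $(s_i,x_i)_{i\le j}$, then $\omega\mapsto\int\varphi\,dm_\omega$ has an $\cH_j$-measurable version. By a monotone class argument it suffices to treat continuous $\varphi$. For $t\ge N$ the variable $\varphi(e^n_t)$ is $\cH_{t+j}$-measurable. For bounded measurable $\psi$ on $\Omega$, stationarity gives $\E[\psi\circ\Theta^t|\cH_{t+j}]=\E[\psi|\cH_j]\circ\Theta^t$. Hence the test function $(\psi-\E[\psi|\cH_j])\varphi$ has integral zero under $m^n$, and so under $m$. As $\psi$ is arbitrary, the claim follows.

(d) Write $c_j=C(s_j,x_j,\xi_j,\zeta_j)$ on $\Omega\times Y$. By (a) and Birkhoff's theorem, $\bar c=\lim_J J^{-1}\sum_{j<J}c_j$ exists $m$-almost surely. Since $z$ is invariant and $zc_0$ is a test function, \eqref{eq:tv} gives $\int z\bar c\,dm=\int zc_0\,dm=L$.

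\underline{Step 2}. We choose a stage at which to switch to the limit. Take $\delta\in(0,\eps]$ so small that $G=\{e:d(s_0)\ge\delta/\eps\}$ satisfies $m(\Omega\times G)\ge1-\eps$. Partition $[0,1]\times\cS$ into finitely many Borel cells $D_i$ of diameter at most $\delta$ whose relative boundaries are null for the law of $(z,s_0)$ under $m$. A suitably translated grid does this. We regard the cells as subsets of $Y$.

If $m_\omega(D_i\cap G)>0$, put
\[
\nu^i_\omega=m_\omega(\,\cdot\,|D_i\cap G),\qquad h_i(\omega)=\int z\bar c\,d\nu^i_\omega .
\]
Otherwise put $h_i(\omega)=1$. The function $h(\omega,e)=\sum_i\one_{D_i}(e)h_i(\omega)$ satisfies
\[
\int h\,dm\le\int_{\Omega\times G}z\bar c\,dm+m(\Omega\times G^c)\le L+\eps .
\]
Approximating each $\one_{D_i}$ from above and below by continuous functions shows that $\int h\,dm^n\to\int h\,dm$. We can therefore fix $n$ and $t\ge N$ with
\begin{equation}\label{eq:switch}
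\E\big[h(\Theta^t\omega,e^n_t(\omega))\big]\le L+2\eps .
\end{equation}

\underline{Step 3}. We define decisions that may use the noise before stage $1$. Follow $\bx^n$ before stage $t$. At stage $t$, let $D_i$ be the cell containing $(Z,s^n_t)$, and put $\nu=\nu^i_{\Theta^t\omega}$. If this measure is undefined, use default decisions forever.

Otherwise $\nu$-almost every $s_0$ satisfies $\|s^n_t-s_0\|\le\delta\le\eps\,d(s_0)$. By Lemma \ref{lem:poly} and the convexity of $\cS$,
\[
s^*=\int\big(s_0+(s^n_t-s_0)/\eps\big)\,d\nu\in\cS .
\]
Give weight $1-\eps$ to $\nu$, and weight $\eps$ to the trajectory that starts from $s^*$ at stage $t$ and uses default decisions. The mean initial state of this mixture is exactly $s^n_t$. From stage $t$ on, use the mean decisions of the mixture.

By (c) these decisions have versions adapted to $(\cH_j)$. By (b) and Lemma \ref{lem:avg} they are almost surely feasible. By Lemma \ref{lem:avg}, (d) and bounded convergence, their upper average cost satisfies $\bar A\le\int\bar c\,d\nu+\eps$ almost surely. Since $|Z-z|\le\delta$ on $D_i$, we obtain
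\[
Z\bar A\le h(\Theta^t\omega,e^n_t(\omega))+2\eps .
\]
This also holds when $\nu$ is undefined, because then $h=1$.

Replace any infeasible decision by the default decision. This changes the rule only on a null set and makes it feasible on every path. The resulting function $\Phi(\omega)=Z\bar A$ is Borel with values in $[0,1]$, and $\E[\Phi]\le L+4\eps$ by \eqref{eq:switch}.

\underline{Step 4}. We remove the dependence on the unobserved noise. Form $\hat\omega$ from $\omega$ by replacing the coordinates up to stage $0$ with a sample from their conditional law given $\xi_{[t]}$. The sample can be generated as a Borel function of $\xi_{[t]}$ and an independent uniform variable $U$. The law of $\hat\omega$ is within $\beta_t\le\eps$ of $\PP$ in total variation. Hence $\E[\Phi(\hat\omega)]\le L+5\eps$, and by Fubini's theorem this bound holds for some fixed value of $U$.

For this value, apply the rule of Step 3 to $\hat\omega$. The replaced coordinates are consulted only from stage $t$ on, so the decisions are adapted to $(\cF_j)$. They are feasible because $\hat\omega$ and $\omega$ agree from stage $1$ on. We have found a policy with $\E[Z\bar A]\le L+5\eps$.
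\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{thm:static}]
\underline{Upper bound}. Summation by parts expresses $A^w(\bx)$ as a mixture of the averages $A^{w^T}(\bx)$ with probabilities $T(w_T-w_{T+1})$. The horizons $T\le T_0$ receive total probability at most $T_0w_1$. Hence $\max\{A^w(\bx),\bar A(\bx)\}\to\bar A(\bx)$ on every path as $w_1\to0$. Monotonicity and the Lebesgue property give
$\limsup_{w_1\to0}\rho(A^w(\bx))\le\rho(\bar A(\bx))$.
It remains to choose $\bx$ with $\rho(\bar A(\bx))<\vartheta_\infty+\eps$.

\underline{Lower bound}. If it fails, there are $w^n$ with $w^n_1\to0$ and policies $\bx^n$ with $\rho(A^{w^n}(\bx^n))\le\vartheta_\infty-\eps$. Along a subsequence, $A^{w^n}(\bx^n)$ converges weakly in $L^2(\cF_\infty)$ to some $A^*$. The set $\{A:|A|\le\sup|C|,\ \rho(A)\le\vartheta_\infty-\eps\}$ is convex and closed in $L^2$, and hence weakly closed. Therefore $A^*$ is bounded and $\rho(A^*)\le\vartheta_\infty-\eps$.

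By Lemma \ref{lem:avg}, the set
\[
\mathcal A=\{A\in L^2(\cF_\infty): A\ge\bar A(\bx)\text{ for some policy }\bx\}
\]
is convex. We claim that its closure contains $A^*$. Otherwise some $Z\in L^2(\cF_\infty)$ satisfies $\E[ZA^*]<\inf_{A\in\mathcal A}\E[ZA]$. Since $\mathcal A$ is closed under adding nonnegative variables, $Z\ge0$. Since costs are bounded, the strict inequality $\E[ZA^*]<\inf_{\bx}\E[Z\bar A(\bx)]$ survives approximating $Z$ in $L^1$ by a bounded nonnegative $\cF_N$-measurable variable. This contradicts Proposition \ref{prop:key}.

Consequently there are policies $\bx^{(j)}$ with $\max\{\bar A(\bx^{(j)}),A^*\}\to A^*$ in $L^2$. Monotonicity and the Lebesgue property give $\vartheta_\infty\le\rho(A^*)$, a contradiction.
\end{proof}

Passing from occupation measures to an invariant measure and then applying Birkhoff's theorem is the approach of \cite{RV,VZ}. There, nonexpansiveness lets one imitate the stationary trajectory from a nearby state. Here Lemma \ref{lem:poly} takes its place. The actual state is written as a mixture that gives weight $1-\eps$ to the stationary state, and by convexity the rest of the mixture costs at most $\eps$ per stage forever.

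\section{Long-run value under a nested risk measure}

In this section and the next, $w$ denotes either $w^T$, or $w^\gamma$ with $\gamma=1-1/T$, for an integer $T\ge2$. Lower and upper limits are taken as $T\to\infty$, and each statement holds for each of the two families. In both cases $w_1=1/T$ and
\begin{equation}\label{eq:w}
\sum_t tw_t\le T,\qquad \sum_{t\le N}w_t\le\frac NT,\qquad \sum_{t\ge N}w_t\le\frac TN .
\end{equation}
For a bounded sequence $(a_t)$, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{t\le n}a_t\le B\ \text{ for all }n\quad\Longrightarrow\quad\sum_tw_ta_t\le\frac BT .
\end{equation}

Our examples have one finite-valued noise, evaluated by a risk measure $\rho$, and we first present them without decisions. The noise may then be declared either exogenous or endogenous. We use three standard consequences of \eqref{eq:bellman}.

\begin{lemma}[Reweighting of the noise]\label{lem:tilt}
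Consider a problem of this kind, and view $\rho$ as a function of the vector $V$ of outcomes.
\begin{itemize}
\item[(i)] $\vN(w)$ is at most the supremum of $\sum_tw_tc_t$ over all noise paths.
\item[(ii)] Suppose that probability vectors $Q_t$ and numbers $\alpha_t$, the latter bounded, satisfy $\rho(V)\ge Q_t^\top V-\alpha_t$ for all $V$. Then $\vN(w)\ge\sum_tw_t(\E_Q[c_t]-\alpha_t)$, where under $Q$ the noises are independent with laws $Q_t$.
\item[(iii)] If $\rho$ is coherent, then $\rho(V)=\max_{Q\in\cQ}Q^\top V$ for a compact convex set $\cQ$ of probability vectors. Moreover, $\vN(w)=\sum_tw_t\E_Q[c_t]$ for some law $Q$ whose one-step conditional distributions all lie in $\cQ$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) and (ii), insert $\rho(V)\le\max_iV_i$ or the assumed minorant at each stage of the recursion. The representation in (iii) is that of a monotone, translation equivariant, sublinear function; choose a maximizing vector at each node of the tree. In the discounted case, iterate the fixed point equation and note that the remainder after $n$ steps is $O(\gamma^n)$.
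\end{proof}

\subsection{One system for all risk measures}

We start with a stock that decays irregularly. Let $\eta_j=2^{-4^j}$ for $j\ge0$, and put
\begin{equation}\label{eq:clock}
f(y)=y-\sup_{j\ge0}\eta_j(y-\eta_j^3)^+,\qquad y_1=1,\qquad y_{t+1}=f(y_t).
\end{equation}
On $[0,1]$ the function $f$ is concave, nondecreasing and $1$-Lipschitz, and $y/2\le f(y)\le y$.

\begin{lemma}[Irregular decay]\label{lem:clock}
The sequence $y_t$ decreases to zero, $\liminf_t ty_t=0$ and $\limsup_t ty_t=\infty$.
\end{lemma}

\begin{proof}
Each step multiplies $(y_t-\eta_j^3)^+$ by at most $1-\eta_j$, so $y_t\le\eta_j^3+(1-\eta_j)^{t-1}$. Thus $ty_t\to0$ along $t=\eta_j^{-2}$. For $y\le\eta_j^3$ we have $f(y)\ge(1-\eta_j^4)y$, because $\eta_{j+1}=\eta_j^4$. The first $y_t$ not exceeding $\eta_j^3$ is at least $\eta_j^3/2$. Hence $y_t\ge\frac12\eta_j^3(1-\eta_j^4)^t$ for all $t$, and $ty_t\ge1/(8\eta_j)$ at $t=\eta_j^{-4}$.
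\end{proof}

Let $\zeta_t\in\{0,1\}$. Consider the state $(y,k,z)\in[0,1]^3$ with $y_1=1$, $k_1\in(0,1]$, $z_1=0$ and
\begin{equation}\label{eq:three}
\begin{aligned}
y_{t+1}&=f(y_t), & k_{t+1}&=\min\{1,\ 2k_t,\ k_t/2+\zeta_t\},\\
z_{t+1}&=\min\{1,\ z_t+y_t,\ z_t+k_t\},\qquad & c_t&=(\zeta_t-z_t)^+ .
\end{aligned}
\end{equation}
One may think of $z$ as a durable capacity that meets the demand $\zeta$ and is built from two complementary inputs $y$ and $k$. The input $k$ doubles, up to its cap, when there is demand, and halves otherwise. In the variables $(1-y,1-k,1-z)$ the transition and the cost are convex, nondecreasing and Lipschitz, as in \cite{YCX}. Assumptions \ref{A1} and \ref{A2} therefore hold.

\begin{theorem}[Oscillation of the risk premium]\label{thm:three}
Let $\zeta$ be a fair coin and let $\rho$ be a risk measure with $\rho(\zeta)>1/2$. For every $\eps>0$ and all sufficiently small $k_1>0$, system \eqref{eq:three} satisfies
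\[
\liminf\vN(w)\le\tfrac12,\qquad\limsup\vN(w)\ge\rho(\zeta)-\eps .
\]
\end{theorem}

The mechanism is as follows. A demand frequency above $1/2$ keeps returning $k$ to its cap, and so builds capacity at a rate of order $y_t$. Over a horizon $T$ this either removes the cost or has no effect, depending on the size of $Ty_T$.

\begin{proof}
\underline{Lower limit}. On every path,
\[
\log_2k_{t+1}-\log_2k_t\ge2\zeta_t-1-\one\{k_t>1/2\}.
\]
If $z_n<1$, then $\sum_{t<n}\min\{y_t,k_t\}<1$, so at most $2/y_n$ stages $t<n$ have $k_t>1/2$. Summing over $t<n$ and using $k_n\le1$, we find that
\begin{equation}\label{eq:path}
z_n<1\quad\Longrightarrow\quad\sum_{t\le n}\zeta_t\le\frac n2+B_n,\qquad B_n:=1+\log_2\frac1{k_1}+\frac1{y_n}.
\end{equation}
Now $c_t\le\zeta_t$, costs vanish once $z$ reaches $1$, and $B_n$ is nondecreasing. Hence $\sum_{t\le n}(c_t-\frac12)\le B_N$ for all $n\le N$. By \eqref{eq:w} and \eqref{eq:abel}, every path satisfies
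\begin{equation}\label{eq:up}
\sum_tw_tc_t\le\frac12+\frac{B_N}T+\frac TN .
\end{equation}
By Lemma \ref{lem:clock}, $B_N/N\to0$ along a subsequence. Take $T=\lceil\sqrt{NB_N}\,\rceil$ and apply Lemma \ref{lem:tilt}(i).

\underline{Upper limit}. A subgradient of $\rho$ at the outcome vector $(V(1),V(0))=(1,0)$ gives $q\in[0,1]$ and $\alpha\ge0$ such that
\[
\rho(V)\ge qV(1)+(1-q)V(0)-\alpha\ \text{ for all }V,\qquad q-\alpha=\rho(\zeta).
\]
In particular $q>1/2$. Since the coin is fair, law invariance gives the same minorant with $1-q$ in place of $q$.

Let $Q$ give demand probability $1-q$ at stages $t\le N$, and $q$ afterwards. For $t\le N$, the variable $k_t$ is at most $k_12^{R_{t-1}}$, where $R$ is a random walk with steps $\pm1$ and negative drift. The series $\sum_j2^{R_j}$ converges almost surely. So for all small $k_1$ we have $\E_Q[\min\{1,\sum_{t\le N}k_t\}]\le\eps$, whatever $N$ is. It follows that $\E_Q[z_t]\le\eps+ty_N$ for all $t$.

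We have $c_t\ge\zeta_t-z_t$. Also $\E_Q[\zeta_t]-\alpha$ equals $\rho(\zeta)$ for $t>N$ and is at least $\rho(\zeta)-1$ for $t\le N$. Lemma \ref{lem:tilt}(ii) and \eqref{eq:w} yield
\begin{equation}\label{eq:low}
\vN(w)\ge\rho(\zeta)-\eps-\frac NT-Ty_N .
\end{equation}
Take $T=\lceil\sqrt{N/y_N}\,\rceil$ along a subsequence on which $Ny_N\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\underline{Part (i)}. Sufficiency is Theorem \ref{thm:static}. For necessity, note that $\rho(\one_D)$ is a nondecreasing function of $\PP(D)$. Let $\lambda$ be its limit as $\PP(D)\downarrow0$. By coherence,
\[
|\rho(X)-\rho(X')|\le\delta+\|X-X'\|_\infty\,\rho(\one\{|X-X'|>\delta\})\qquad\text{for all }\delta>0 .
\]
So $\lambda>0$ if the Lebesgue property fails.

Consider \eqref{eq:three} with $k_1=1/8$ and $\PP(\zeta_t=1)=2/3$. The law of large numbers, \eqref{eq:path} and $\liminf B_n/n=0$ show that $z$ reaches $1$ almost surely. Hence $A^w\to0$ almost surely. Let $M(w)$ be the supremum of $A^w$ over all paths. It is also the essential supremum, since every finite path has positive probability. For $\delta>0$ we have
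\[
(M(w)-\delta)^+\one\{A^w\ge M(w)-\delta\}\le A^w\le\delta+M(w)\one\{A^w>\delta\}.
\]
Applying $\rho$ shows that $\vS(w)-\lambda M(w)\to0$.

By \eqref{eq:up}, $\liminf M(w)\le1/2$. The path with no demand up to stage $N$ and demand ever after gives $M(w)\ge1-2k_1-N/T-Ty_N$, so $\limsup M(w)\ge3/4$. Thus $\vS(w)$ does not converge.

\underline{Part (ii)}. If both risk measures are $\E$, dynamic programming on the scenario tree gives $\vN=\vS$ with $\rho=\E$, and Theorem \ref{thm:static} applies.

Now let $\rho\ne\E$ be one of the two, and let $\zeta$ be a fair coin. Then $\rho(\tau\zeta)>\tau/2$ for some $\tau>0$; this is an instance of ``collapse to the mean'' \cite{BKMS}. Indeed, a centered $X$ with $|X|\le\tau/2$ lies between $0$ and $\tau(\zeta-\frac12)$ in the convex order, so Theorem \ref{thm:order} gives $0\le\rho(X)\le\rho(\tau\zeta)-\tau/2$. If there were no such $\tau$, we would have $\rho=\E$.

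Apply Theorem \ref{thm:three} to the risk measure $\rho(\tau\,\cdot)/\tau$. It shows that system \eqref{eq:three}, with costs multiplied by $\tau$ and the coin assigned to the source evaluated by $\rho$, has no limit value.
\end{proof}

Part (ii) includes the entropic risk measure, and hence the classical risk-sensitive average cost. The opponent in the proof has an opportunity that it cannot use forever and must time according to the horizon. This idea is familiar from examples in deterministic dynamic programming \cite{LS}. The capped multiplicative stock $k$ makes it work within a convex monotone system and with arbitrarily weak control of the noise.

\subsection{Stochastic linear programs}

System \eqref{eq:three} leaves two questions. The function $f$ is not polyhedral, and the oscillation we proved is small when risk aversion is mild. Neither feature is essential.

\begin{theorem}[Full oscillation in a linear program]\label{thm:LP}
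Let $\rho\ne\E$ be a coherent risk measure with the Lebesgue property, and let $\eps>0$. There is a stationary multistage stochastic linear program with state set $[0,1]^5$, relatively complete recourse, stage costs in $[0,1]$, and three-valued i.i.d.\ noise entering only the right-hand sides, whose nested values under $\rho$ satisfy
\[
\liminf\vN(w)\le\eps,\qquad\limsup\vN(w)\ge1-\eps .
\]
If $\rho$ is given by \eqref{eq:avar} with rational $\lambda$ and $\alpha$, all data can be taken rational.
\end{theorem}

The noise is a pair $(\zeta_t,\chi_t)$ taking the values $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $\frac12$, $p$ and $\frac12-p$. The state is $(v,y,k,u,z)$, with $v_1=y_1=u_1=1$, $z_1=0$ and $k_1>0$. The system is
\begin{equation}\label{eq:LP}
\begin{aligned}
v_{t+1}&=\min\{1,\ rv_t+1-\chi_t\},\\
y_{t+1}&=\min\{y_t,\ v_t\},\\
k_{t+1}&=\min\{1,\ ak_t,\ bk_t+\zeta_t\},\\
u_{t+1}&=\min\{1,\ (1+h)u_t,\ (1-h)u_t+1-\zeta_t\},\\
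z_{t+1}&=\min\{1,\ z_t+\kappa y_t,\ z_t+k_t\},\\
c_t&=(1-u_t-z_t)^+ ,
\end{aligned}
\end{equation}
with parameters $a>1$ and $b,h,r,\kappa\in(0,1)$.

To obtain a linear program, let the next state be a decision in $[0,1]^5$ taken after the noise is seen. Replace each equation by the upper bounds listed in its minimum, and use an epigraph variable for the cost. The zero state is always a feasible choice. The value functions are nonincreasing, so the largest feasible state is an optimal choice. The linear program therefore has the same nested values as \eqref{eq:LP}.

Here $v_t$ is $r$ raised to the length of the current run of stages with $\chi=1$, and $y$ is its running minimum. The use of long runs to single out a geometric sequence of time scales is borrowed from Ziliotto \cite{Zil}. The stock $u$ amplifies small changes in the frequency of $\zeta=1$.

\begin{proof}
We assume $\eps<1/4$ and prove the bounds with $4\eps$ in place of $\eps$.

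\underline{Step 1}. We choose the parameters. Let $\cQ$ be as in Lemma \ref{lem:tilt}(iii), and put $q=\rho(\zeta)$. By homogeneity and the proof of Theorem \ref{thm:main}(ii), $q>1/2$. By law invariance, $q$ does not depend on $p$ and $\rho(1-\zeta)=q$. So the largest and smallest probabilities of $\zeta=1$ under $\cQ$ are $q$ and $q_0:=1-q$. Put $\Delta=2q-1>0$, and make the following choices in order.

\begin{enumerate}
\item Choose rationals $h\in(0,\eps\Delta]$ and $\theta\in(q_0,q_0+\eps\Delta/2]$, and an integer $\ell\ge1$ such that $\ell\theta$ is an integer. Put $a=2^{\ell(1-\theta)}$ and $b=2^{-\ell\theta}$. Then
\begin{equation}\label{eq:k}
\ell\big(\zeta_t-\theta-\one\{k_t>1/a\}\big)\le\log_2k_{t+1}-\log_2k_t\le\ell(\zeta_t-\theta).
\end{equation}
\item If the $\zeta_t$ are i.i.d.\ with mean $q_0<\theta$, then $\Sigma=\sum_{t\ge1}2^{\ell\sum_{j<t}(\zeta_j-\theta)}$ is finite almost surely. Choose a rational $k_1\in(0,1]$ with $\E[\min\{1,k_1\Sigma\}]\le\eps$ under this law.
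\item Put $\Lambda=21/(\eps(\theta-q_0))$ and choose a rational $\kappa\in(0,\eps^2/\Lambda]$.
\item By the Lebesgue property, choose a rational $p\in(0,\frac12)$ so small that
\[
r:=\rho(\chi)=\max_{Q\in\cQ}Q(\chi=1)\le\frac{\Delta\kappa\eps^2}{2a}.
\]
\end{enumerate}
Theorem \ref{thm:order} gives $r\ge p>0$, and clearly $r\le1/2$. For \eqref{eq:avar} we may take $p\le\alpha$. Then $r=p(1-\lambda+\lambda/\alpha)$, which is rational when $\lambda$ and $\alpha$ are.

\underline{Step 2}. We show that the value is small at $T=\lfloor\eps r^{-n-1}\rfloor$ for large $n$. Let $Q$ be the law in Lemma \ref{lem:tilt}(iii), and let $p_t\ge q_0$ be the conditional probability of $\zeta_t=1$ given the earlier noise. Put
\[
I_t=\one\{z_t<1,\ y_t\ge r^n\}.
\]
This sequence is nonincreasing, and $I_t$ and $u_t$ are determined by the noise before stage $t$. We need two pathwise bounds.

If $I_j=1$, each stage $t<j$ with $k_t>1/a$ has added at least $\kappa r^n/a$ to $z$. So there are at most $a/(\kappa r^n)$ such stages. Summing the left inequality in \eqref{eq:k} gives, for every $J$,
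\begin{equation}\label{eq:b1}
\sum_{t\le J}I_t(\zeta_t-\theta)\le B:=1+\log_2\frac1{k_1}+\frac a{\kappa r^n}.
\end{equation}

Next let $\psi(u)=u-1-\ln u$, which is nonnegative and vanishes at $1$. We have $u_{t+1}=\min\{1,(1+x)u_t\}$ with $x=h(1-2\zeta_t)$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,
\[
\psi(u_{t+1})-\psi(u_t)\le xu_t-\ln(1+x)\le-h(1-u_t)(1-2\zeta_t)+h^2 .
\]
Summing from $u_1=1$ gives
\begin{equation}\label{eq:b2}
\sum_{t\le J}I_t(1-u_t)(1-2\zeta_t)\le hJ .
\end{equation}

Because $\Delta=1-2q_0$ and $p_t\ge q_0$,
\begin{align*}
\Delta(1-u_t)&=(1-u_t)(1-2p_t)+2(1-u_t)(p_t-q_0)\\
&\le(1-u_t)(1-2p_t)+2(p_t-\theta)+\eps\Delta .
\end{align*}
Multiply by $I_t$, sum, and take expectations. By \eqref{eq:b1}, \eqref{eq:b2} and $h\le\eps\Delta$,
\[
\sum_{t\le J}\E_Q[I_t(1-u_t)]\le2\eps J+\frac{2B}\Delta .
\]

Now $c_t\le I_t(1-u_t)+\one\{y_t<r^n\}$. The event $y_t<r^n$ requires $n+1$ consecutive stages with $\chi=1$ before stage $t$, so its $Q$-probability is at most $tr^{n+1}$. By \eqref{eq:w} and \eqref{eq:abel},
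\[
\vN(w)\le2\eps+\frac{2B}{\Delta T}+Tr^{n+1}.
\]
The last term is at most $\eps$. As $n\to\infty$, the middle term tends to $2ar/(\Delta\kappa\eps)\le\eps$. Hence $\liminf\vN(w)\le4\eps$.

\underline{Step 3}. We show that the value is large at $T=\lceil\Lambda r^{-n}/\eps\rceil$ for large $n$. Put
\[
N_2=\lceil2r^{-n}/\eps\rceil,\qquad N_1=\lceil4N_2/(\theta-q_0)\rceil,\qquad N=N_1+N_2+1 .
\]
Then $N\le7N_2/(\theta-q_0)\le\Lambda r^{-n}$. Apply Lemma \ref{lem:tilt}(ii) with $\alpha_t=0$ and the following members of $\cQ$:
\begin{itemize}
\item for the first $N_1$ stages, one that gives $\zeta=1$ probability $q_0$;
\item for the next $N_2$ stages, one that gives $\chi=1$ probability $r$;
\item from stage $N$ on, one that gives $\zeta=1$ probability $q$.
\end{itemize}

We first bound $z$. By \eqref{eq:k} and the choice of $k_1$, we have $\E_Q[\min\{1,\sum_{t\le N_1}k_t\}]\le\eps$. By the law of large numbers, with probability tending to one,
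\[
\sum_{t\le N_1}(\zeta_t-\theta)\le-\tfrac12(\theta-q_0)N_1\le-2N_2 .
\]
On this event \eqref{eq:k} gives $k_t\le2^{-N_2}$ for $N_1<t\le N$. These stages then add at most $(N_2+1)2^{-N_2}\to0$ to $z$.

The expected waiting time for $n$ consecutive successes, each of probability $r$, is $\sum_{j=1}^nr^{-j}\le2r^{-n}$. By Markov's inequality, the second phase contains $n$ consecutive stages with $\chi=1$ with probability at least $1-\eps$. In that case $y_t\le r^n$ for all $t>N$. Altogether,
\[
\E_Q[z_t]\le2\eps+o(1)+\kappa r^nt ,
\]
where $o(1)$ tends to zero as $n\to\infty$, uniformly in $t$.

From stage $N$ on, $\E_Q[u_{t+1}]\le(1-h\Delta)\E_Q[u_t]$. Hence $\sum_t\E_Q[u_t]\le N+1/(h\Delta)$. Since $c_t\ge1-u_t-z_t$,
\[
\vN(w)\ge1-\frac{N+1/(h\Delta)}T-2\eps-\kappa r^nT-o(1).
\]
Finally $N/T\le\eps$ and $\kappa r^nT\to\kappa\Lambda/\eps\le\eps$. Hence $\limsup\vN(w)\ge1-4\eps$.
\end{proof}

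The oscillation carries over to optimal decisions. Suppose that a permanent cover $x_0\in[0,1]$ can be bought before stage $1$ at the price $x_0/2$ per stage. The stage cost becomes $(1-u_t-z_t-x_0)^++x_0/2$.

\begin{corollary}[No initial decision suits all long horizons]\label{cor:dec}
Add this decision to the program of Theorem \ref{thm:LP}. Every selection $x_0^*(w)$ of optimal initial decisions satisfies $\liminf x_0^*(w)\le2\eps$ and $\limsup x_0^*(w)\ge1-2\eps$. For every fixed $x_0$, the optimality gap per stage has upper limit at least $\frac14-\eps$.
\end{corollary}

\begin{proof}
Let $J_w(x_0)$ be the nested value given $x_0$. Then $J_w(0)=\vN(w)$ and $J_w(1)=1/2$. Monotonicity and translation equivariance give $J_w(x_0)\ge\max\{x_0/2,\ \vN(w)-x_0/2\}$. Comparing with $x_0=0$ and $x_0=1$ yields
$2\vN(w)-1\le x_0^*(w)\le2\vN(w)$.
The same comparison bounds the upper limit of the gap from below by $\max\{x_0/2,(1-x_0)/2\}-\eps$.
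\end{proof}

By Theorem \ref{thm:static}, the same linear program does have a limit value, and a policy that is nearly optimal for all long horizons, when the same $\rho$ is applied statically.

\section{Dependence on the laws of the uncertainties}

In this section $\rho=\E$. We show that two natural strengthenings of Theorem \ref{thm:static} are false.

\subsection{Memory of the exogenous process}

For countably-valued processes, absolute regularity implies Assumption \ref{A3}. For general processes even a much stronger mixing condition cannot replace it. Recall that a stationary process is \emph{$1$-dependent} if $\xi_{\le-1}$ and $\xi_{\ge1}$ are independent.

\begin{theorem}[A $1$-dependent process without a long-run value]\label{thm:memory}
There are a stationary $1$-dependent exogenous process and a linear problem with three state variables and costs in $[0,1]$, satisfying Assumptions \ref{A1} and \ref{A2}, whose risk-neutral values satisfy $\liminf\vS(w)=0$ and $\limsup\vS(w)=1$.
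\end{theorem}

\begin{proof}
We hide long memory in parity checks, a device used in ergodic theory by Ornstein and Weiss \cite{OW}. Let $U_t$ be i.i.d.\ uniform on $[0,1]$, with binary digits $U_t^{(1)},U_t^{(2)},\dots$. Independently, let $D_t$ be i.i.d.\ positive integers with $\PP(D_t\ge j)=y_j$, where $(y_j)$ is given by \eqref{eq:clock}. Put
\[
\xi_t=(U_t,D_t,B_t),\qquad B_t=\sum_{i=1}^{D_{t-1}}U_{t-i}^{(i)}\pmod2 .
\]

This process is stationary. To see that it is $1$-dependent, condition on all the $D_j$ and on all $U_j$ with $j\ne0$. These determine $\xi_{\le-1}$. If $t\ge1$ and $D_{t-1}<t$, then $B_t$ is a function of $D_{t-1}$ and $(U_j)_{j\ge1}$. Each remaining $B_t$ with $t\ge1$ contains its own digit $U_0^{(t)}$, so these bits are conditionally independent and fair. The conditional law of $\xi_{\ge1}$ thus depends only on $(D_j)_{j\ge0}$ and $(U_j)_{j\ge1}$, which are independent of $\xi_{\le-1}$.

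In the same way, $B_{t+1}$ is determined by $\xi_{[t]}$ when $D_t\le t$, and is conditionally fair given $\xi_{[t]}$ when $D_t>t$.

The state $(m,b^0,b^1)$ is nonnegative with sum at most one, and starts at $(1,0,0)$. Here $m$ is a reserve and $b^i$ is capital committed to the outcome $i$. At stage $t$ the amount $a_t=b_t^{B_t}$ survives, and the cost is $1-a_t$. The decision is the next state, subject to
\[
m_{t+1}\le m_t,\qquad b^0_{t+1}+b^1_{t+1}\le a_t+m_t-m_{t+1}.
\]
Assumptions \ref{A1} and \ref{A2} hold with $K=\{0\}$.

Under any policy $a_t$ is independent of $D_t$, and half of the committed capital is lost on average when $D_t>t$. Hence
\[
\E[a_{t+1}]\le(1-y_{t+1}/2)\,\E[a_t]+\E[m_t-m_{t+1}].
\]
Summing gives $\sum_{t<N}\E[a_t]\le2/y_N$. Therefore $\vS(w)\ge1-2/(Ty_N)-T/N$.

Conversely, keep the reserve until stage $N$. From then on commit everything to the next bit whenever it is known. For $t>N$ this gives $\E[a_t]\ge1-ty_N$. Therefore $\vS(w)\le N/T+Ty_N$.

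Take $T=\lceil\sqrt{N/y_N}\,\rceil$ along the two subsequences of Lemma \ref{lem:clock}.
\end{proof}

\subsection{Perturbation of the endogenous distribution}

Where the long-run value exists, it need not depend continuously on the noise distribution. Hence the finite-horizon estimates of \cite{YCX} have no horizon-independent counterpart under convexity, monotonicity and Lipschitz continuity alone, even with bounded states and a fixed finite support.

\begin{example}[A jump of the long-run value]
Let $\zeta_t^1,\zeta_t^2,\zeta_t^3$ be independent coins with success probability $p$. Starting from $k_1^i=1$ and $z_1=0$, let
\[
k^i_{t+1}=\min\{1,\ 2k_t^i,\ k^i_t/2+\zeta^i_t\},\qquad z_{t+1}=\min\{1,\ z_t+\kappa\min_ik_t^i\},\qquad c_t=1-z_t .
\]
The depths $R^i_t=-\log_2k_t^i$ are independent reflected random walks.

If $p>1/2$, they are positive recurrent and aperiodic, so they vanish simultaneously infinitely often. Then $z$ reaches $1$, and $\vartheta_\infty=0$.

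If $p=1/2$, then $R^i_t$ is distributed as the maximum of a simple random walk of $t-1$ steps. The reflection principle gives $\sup_j\PP(R^i_t=j)=O(t^{-1/2})$, so
\[
\E[\min_ik_t^i]\le\big(\E[2^{-R_t^1/3}]\big)^3=O(t^{-3/2}).
\]
This is summable, and hence $\vartheta_\infty\ge1-O(\kappa)$. For small $\kappa>0$, the long-run value jumps from almost $1$ to $0$ as $p$ passes $1/2$.
\end{example}

\section{Concluding Remarks}

We have classified the law-invariant risk measures that give a long-run value to every convex problem with bounded costs and relatively complete recourse on a polytope. Among nested convex criteria only the expectation does. Among static coherent criteria, with merging exogenous forecasts, exactly those with the Lebesgue property do. An infinite-horizon risk-averse extension of \cite{YCX} for the average cost must therefore use a criterion other than the nested one, or assume more about the dynamics.

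Three questions remain. First, the program of Theorem \ref{thm:LP} depends on the risk measure, in particular through $r=\rho(\chi)$. We do not know whether one linear program with finitely many scenarios can fail for all weights $\lambda\in(0,1)$ in \eqref{eq:avar}, for a fixed $\alpha$. Second, the smallest state dimension in which a nested value can fail to converge is not determined here. Third, Theorem \ref{thm:static} gives no rate of convergence, and it would be useful to know which additional structure yields one.

\begin{thebibliography}{99}

\bibitem{BKMS} F.~Bellini, P.~Koch-Medina, C.~Munari and G.~Svindland. Law-invariant functionals that collapse to the mean. \emph{Insurance Math. Econom.}, 98:83--91, 2021.

\bibitem{Bla} D.~Blackwell. Discrete dynamic programming. \emph{Ann. Math. Statist.}, 33:719--726, 1962.

\bibitem{BD} D.~Blackwell and L.~Dubins. Merging of opinions with increasing information. \emph{Ann. Math. Statist.}, 33:882--886, 1962.

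\bibitem{CRV} C.~Castaing, P.~Raynaud de Fitte and M.~Valadier. \emph{Young Measures on Topological Spaces}. Kluwer, 2004.

\bibitem{FS} H.~F\"ollmer and A.~Schied. \emph{Stochastic Finance: An Introduction in Discrete Time}. De Gruyter, 4th edition, 2016.

\bibitem{GKR} D.~Gale, V.~Klee and R.~T. Rockafellar. Convex functions on convex polytopes. \emph{Proc. Amer. Math. Soc.}, 19:867--873, 1968.

\bibitem{GPV} J.~Grand-Cl\'ement, M.~Petrik and N.~Vieille. Beyond discounted returns: robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618, 2023.

\bibitem{HRS} H.~Heitsch, W.~R\"omisch and C.~Strugarek. Stability of multistage stochastic programs. \emph{SIAM J. Optim.}, 17:511--525, 2006.

\bibitem{JST} E.~Jouini, W.~Schachermayer and N.~Touzi. Law invariant risk measures have the Fatou property. \emph{Adv. Math. Econ.}, 9:49--71, 2006.

\bibitem{Led} F.~Ledrappier. Sur la condition de Bernoulli faible et ses applications. In \emph{Th\'eorie ergodique}, Lecture Notes in Math. 532. Springer, 1976.

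\bibitem{LS} E.~Lehrer and S.~Sorin. A uniform Tauberian theorem in dynamic programming. \emph{Math. Oper. Res.}, 17:303--307, 1992.

\bibitem{OW} D.~S. Ornstein and B.~Weiss. Every transformation is bilaterally deterministic. \emph{Israel J. Math.}, 21:154--158, 1975.

\bibitem{PP} G.~Ch. Pflug and A.~Pichler. A distance for multistage stochastic optimization models. \emph{SIAM J. Optim.}, 22:1--23, 2012.

\bibitem{PdM} A.~B. Philpott and V.~L. de Matos. Dynamic sampling algorithms for multi-stage stochastic programs with risk aversion. \emph{European J. Oper. Res.}, 218:470--483, 2012.

\bibitem{Ren} J.~Renault. Uniform value in dynamic programming. \emph{J. Eur. Math. Soc.}, 13:309--330, 2011.

\bibitem{RV} J.~Renault and X.~Venel. Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. \emph{Math. Oper. Res.}, 42:349--376, 2017.

\bibitem{RSV} D.~Rosenberg, E.~Solan and N.~Vieille. Blackwell optimality in Markov decision processes with partial observation. \emph{Ann. Statist.}, 30:1178--1193, 2002.

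\bibitem{Rus} A.~Ruszczy\'nski. Risk-averse dynamic programming for Markov decision processes. \emph{Math. Program.}, 125:235--261, 2010.

\bibitem{Sha} A.~Shapiro. Analysis of stochastic dual dynamic programming method. \emph{European J. Oper. Res.}, 209:63--72, 2011.

\bibitem{SD} A.~Shapiro and L.~Ding. Periodical multistage stochastic programs. \emph{SIAM J. Optim.}, 30:2083--2102, 2020.

\bibitem{SSO} Y.~Shen, W.~Stannat and K.~Obermayer. Risk-sensitive Markov control processes. \emph{SIAM J. Control Optim.}, 51:3652--3672, 2013.

\bibitem{VZ} X.~Venel and B.~Ziliotto. Strong uniform value in gambling houses and partially observable Markov decision processes. \emph{SIAM J. Control Optim.}, 54:1983--2008, 2016.

\bibitem{Vig} G.~Vigeral. A zero-sum stochastic game with compact action sets and no asymptotic value. \emph{Dyn. Games Appl.}, 3:172--186, 2013.

\bibitem{WA} Y.~Wang and G.~Atia. Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792, 2026.

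\bibitem{YCX} Z.~Yang, Z.~Chen and H.~Xu. Stability analysis of an integrated multistage stochastic programming and Markov decision process problem. arXiv preprint, September 2025.

\bibitem{Zil} B.~Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$. \emph{Ann. Probab.}, 44:1107--1133, 2016.

\end{thebibliography}

\appendix

\section{Supplementary proof}

The arguments below are classical; see \cite{BD} for the martingale step and \cite{Led} for the link between absolute regularity and absolute continuity. We include them for completeness.

\begin{proof}[Proof of Proposition \ref{prop:merge}]
In case (a), $\beta_t=0$ once $t$ is at least the order of the process.

Let $P_-$ and $P_+$ be the laws of $\xi_{\le0}$ and $\xi_{\ge1}$. Suppose that the law of $\xi$ has a density $\phi$ with respect to $P_-\otimes P_+$. The resampled law in the definition of $\beta_t$ then has density $\phi_t$, the conditional expectation of $\phi$ given $\xi_{\le t}$ under $P_-\otimes P_+$. By martingale convergence, $\beta_t=\frac12\|\phi-\phi_t\|_{L^1}\to0$. So it suffices to prove absolute continuity in the other two cases.

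In case (b), the law of $\xi$ is a countable mixture of product measures. The factors of each are absolutely continuous with respect to $P_-$ and $P_+$.

In case (c), let $b_k$ be the total variation distance between the law of $(\xi_{\le0},\xi_{>k})$ and the product of its marginals. Absolute regularity means that $b_k\to0$. Let $D$ be a $P_-\otimes P_+$-null set. Let $D_k$ consist of the pairs $(u,v)$ for which some word $a$ of length $k$ satisfies
\[
(u,a,v)\in D\qquad\text{and}\qquad\PP(\xi_{[k]}=a\,|\,\xi_{>k}=v)>0 .
\]
There are countably many words, so $D_k$ is null for the product of the laws of $\xi_{\le0}$ and $\xi_{>k}$. The realized word has positive conditional probability almost surely. Hence
$\PP(\xi\in D)\le\PP((\xi_{\le0},\xi_{>k})\in D_k)\le b_k\to0$.
\end{proof}

\section{Existing results used in the proofs}

\begin{theorem}[Compactness of Young measures; see \cite{CRV}]\label{thm:young}
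Let $(\Omega,\PP)$ be a standard Borel probability space and let $Y$ be a compact metrizable space. For every sequence of probability measures $m^n$ on $\Omega\times Y$ with first marginal $\PP$, there are a subsequence and a probability measure $m$ with first marginal $\PP$ such that $\int f\,dm^n\to\int f\,dm$ along the subsequence for every bounded measurable $f$ that is continuous in its second argument.
\end{theorem}

\begin{theorem}[Monotonicity in the convex order; {\cite{JST} and \cite[Section 4.5]{FS}}]\label{thm:order}
Let $\rho$ be a risk measure in the sense of Section 2.2. If bounded random variables $X$ and $X'$ satisfy $\E[\varphi(X)]\le\E[\varphi(X')]$ for every convex $\varphi:\mathbb R\to\mathbb R$, then $\rho(X)\le\rho(X')$.
\end{theorem}

\end{document}
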